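# On the limits of a continuation approach in Tikhonov regularization: a sharp uniqueness threshold in magnetic induction tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melicher and Vrábeľ proposed to convexify a Tikhonov functional by relaxing its penalty and restoring it through a parameter $\lambda\in[0,1]$. Their main theorem assumes that the global minimizer is unique for every $\lambda$. We determine how much noise this assumption tolerates in their application, scalar magnetic induction tomography in the plane. We use complete boundary data, the continuation from $L^2$ to $H^1$, and one small regularization parameter $\beta$.

Let $L=\log(1/\beta)$. For a homogeneous body, the critical noise level is $\beta L^2/(1-\lambda+L^{-2})$, up to constant factors. Thus the relaxed problem loses uniqueness before the original one does. We also construct smooth low-contrast phantoms, depending on $\beta$, for which the relaxed functional with exact data has at least $\exp(cL^2)$ local minimizers. Its global minimizers recover the phantom, but any prescribed subset of the inclusions appears with reversed contrast in some local minimizer. For one inclusion, a reversed local minimizer exists for every $\lambda\in[0,1]$.

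## 1. Introduction

This paper concerns the extent to which *relaxing the penalty* can simplify the minimization of a non-linear Tikhonov functional.

Let $F$ be a forward operator with values in a Hilbert space $V$, and let $m\in V$ be the data. Melicher and Vrábeľ [1] connect a penalty on a space $U$ to a weaker penalty on a larger space $W$ by the family
$$\|F(\lambda u+(1-\lambda)w)-m\|^2+\lambda\alpha\mathcal R_U(u)+(1-\lambda)\beta\mathcal R_W(w).\tag{1.1}$$
They prove that the global minimizer depends continuously on $\lambda$, provided it is unique for all $\lambda$ [1, Theorem 2.1]. Their experiments in magnetic induction tomography (MIT) suggest more: that the method converges globally, and that it removes the non-convexity caused by noise.

**Problem 1.1.** For which noise levels does the uniqueness assumption hold in MIT? Is the relaxed functional free of spurious local minima when the data suffice to identify the phantom?

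### 1.1. Continuation for magnetic induction tomography

Let $\Omega\subset\mathbb R^2$ be a smooth, bounded, simply connected domain containing $0$. Its boundary $\Gamma$ is parametrized by $\theta\in[0,2\pi)$, proportionally to arc length. For constant permeability and in suitable units, the forward problem of [1] is
$$\int_\Omega(\nabla A\cdot\nabla\varphi+i\omega\sigma A\varphi)=\int_\Gamma e\varphi\qquad\text{for all }\varphi\in H^1(\Omega).\tag{1.2}$$
It defines the impedance map $\Lambda_{\sigma,\omega}e=A|_\Gamma$. We make the following assumptions throughout.

- **(H1)** The conductivity lies in $\mathcal D=\{\sigma\in L^2(\Omega):\sigma\ge\sigma_{\min}\}$. A constant background $\sigma_0>\sigma_{\min}>0$ is fixed.
- **(H2)** The frequency $\omega$ runs through a finite set of positive numbers containing $1$. The excitations are $e_j=(1+|j|)^{-1}e^{ij\theta}$, $j\in\mathbb Z$. We put $F(\sigma)=(\Lambda_{\sigma,\omega}e_j)_{\omega,j}$, and regard $V=\ell^2(L^2(\Gamma))$ as a real Hilbert space.
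- **(H3)** The penalties are the squared norms of $W=L^2(\Omega)$ and $U=H^1(\Omega)$, and $\alpha=\beta$.

The choices $W=L^2(\Omega)$ and $\alpha=\beta$ are those of the experiments in [1]. We use $H^1$ in place of $BV$ because its squared norm is smooth and strongly convex, as the theory in [1] requires. At $\lambda=0$ the space $U$ plays no role.

We write $\|\cdot\|_1$ for the norm of $H^1(\Omega)$ and $\|\cdot\|_{-1}$ for the dual norm. Norms without a subscript are those of $L^2$ or $V$. Minimizing (1.1) over the splittings $\sigma=\lambda u+(1-\lambda)w$ gives
$$T_\lambda(\sigma)=\|F(\sigma)-m\|^2+\beta P_\lambda(\sigma),\qquad P_\lambda(\sigma)=\inf\{\lambda\|u\|_1^2+(1-\lambda)\|w\|^2\}.$$
The optimal splitting is unique, apart from the variable that is absent at an endpoint. Hence global minimizers of $T_\lambda$ on $\mathcal D$ correspond to those of (1.1), and each local minimizer of $T_\lambda$ gives one of (1.1).

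### 1.2. State of the art of uniqueness and local minima

Positive results rest on small curvature of the forward operator [2], or on a source condition with a small source element [3, 4]. Under the latter, the minimizer is unique when the noise level satisfies $\delta\le c\beta$ [4, Remark 2.10]. In the opposite direction, non-linear tracking problems have several global minimizers for *some* data [5, 6]. These results do not give the distance of such data from exact data as $\beta\to0$.

For boundary measurements, even the presence of spurious local minima has been questioned. Alberti, Petit, Poon and Waldspurger [7] prove that the noiseless radial Calderón problem with two unknowns and two measurements has none. They give evidence for the same behaviour with more unknowns, and ask whether a Tikhonov penalty can introduce such minima. We know of no earlier sharp noise threshold for uniqueness in an elliptic boundary inverse problem, and of no earlier proof of spurious minima in MIT.

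### 1.3. Contributions

Put
$$L=\log(1/\beta),\qquad \delta_\lambda=\frac{\beta L^2}{1-\lambda+L^{-2}}.$$
Under (H1)–(H3) and for small $\beta$ we prove the following.

1. The global minimizer of $T_\lambda$ is unique for all data within $c\delta_\lambda$ of $F(\sigma_0)$. It is not unique for some data within $C\delta_\lambda$ (Theorem 3.1). The condition $\delta\le c\beta$ can therefore be improved by a factor of exact order $L^2$ at $\lambda=0$, and $L^4$ at $\lambda=1$.
2. For $0<\epsilon\le1/8$ there is a smooth phantom within $L^2$-distance $\beta^{1/2-\epsilon}$ of $\sigma_0$ whose exact data give $T_0$ at least $\exp(c\epsilon^2L^2)$ non-global local minimizers (Theorem 4.1). The exponent $1/2$ is optimal in the sense of Remark 4.1.
3. For a phantom with one inclusion, two wells of opposite contrast remain separated for all $\lambda\in[0,1]$ (Theorem 4.2).

The negative results share one mechanism. A perturbation $h=-\Delta\psi$ enters (1.2), at $\omega=1$, as the imaginary potential $ih$. If $h$ oscillates on a scale well below $1/L$, its first-order effect on the data can be made negligible. At second order it acts as the *real* potential $|\nabla\psi|^2$, a term familiar from homogenization [8]. The data detect this term, but the term does not depend on the sign of $h$.

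Section 2 collects estimates for the forward problem. Section 3 establishes the threshold. Section 4 constructs the local minima.

## 2. Forward problem and a priori estimates

The constants $c,C>0$ depend only on $\Omega$, $\sigma_{\min}$, $\sigma_0$ and the frequencies, and on a bounded set when one is mentioned. The parameter $\beta$ is always sufficiently small. Functions on $\Omega$ are extended by zero, and $\hat f(\kappa)=\int fe^{-i\kappa\cdot x}dx$.

Let $\nu_k\ge1$ be the Neumann eigenvalues of $1-\Delta$, and let $h_k$ be the coefficients of $h$ in an orthonormal eigenbasis. Then $P_\lambda(h)=\sum h_k^2/(1-\lambda+\lambda/\nu_k)$. In particular $\|h\|^2\le P_\lambda(h)\le\|h\|_1^2$. The weight is convex in $1/\nu_k$ and concave in $\nu_k$, so Jensen's inequality gives
$$\frac{\|h\|^2}{1-\lambda+\lambda\|h\|_{-1}^2/\|h\|^2}\le P_\lambda(h)\le\frac{\|h\|^2}{1-\lambda+\lambda\|h\|^2/\|h\|_1^2}.\tag{2.1}$$
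For $\lambda<1$ this implies
$$\|h\|^2-\tfrac{\lambda}{1-\lambda}\|h\|_{-1}^2\le(1-\lambda)P_\lambda(h)\le\|h\|^2.\tag{2.2}$$
Constants are eigenfunctions with eigenvalue $1$. Therefore
$$T_\lambda(\sigma_0+h)=J(h)+2\beta\sigma_0\int h+\beta\|\sigma_0\|^2,\qquad J(h):=\|F(\sigma_0+h)-m\|^2+\beta P_\lambda(h).\tag{2.3}$$

**Lemma 2.1 (expansion).** *For $\sigma$ and $\sigma+h$ in a bounded subset of $\mathcal D$,*
$$\|F(\sigma+h)-F(\sigma)\|\le C\|h\|_{-1},\qquad\|F(\sigma+h)-F(\sigma)-F'(\sigma)h\|\le C\|h\|_{-1}^2.$$
*Moreover, $F(\sigma_0+h)=F(\sigma_0)+Kh+B(h,h)+O(\|h\|^3)$, where $K=F'(\sigma_0)$ and $B$ is a bounded symmetric bilinear map on $L^2(\Omega)$.*

*Proof.* Let $G_\sigma:H^1(\Omega)^*\to H^1(\Omega)$ be the solution operator of (1.2). Testing with $\bar A$ shows that it is uniformly bounded.

Let $A,Z$ solve (1.2) with data $e,g\in L^2(\Gamma)$. Since $\sigma A\in L^{3/2}$ and $H^{3/2}\subset W^{1,4}$, elliptic regularity gives $\|A\|_{W^{1,4}}\le C\|e\|$, and likewise for $Z$. Multiplication by a $W^{1,4}$-function is bounded on $H^1(\Omega)$ and on its dual. The resolvent identity gives
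$$\int_\Gamma g(\Lambda_{\sigma+h,\omega}-\Lambda_{\sigma,\omega})e=-i\omega\int hAZ-\omega^2\int hZ\,G_{\sigma+h}(hA).\tag{2.4}$$
Take the supremum over $\|g\|=1$, put $e=e_j$, and sum the squares. This proves both estimates. At $\sigma=\sigma_0$, replacing $G_{\sigma_0+h}$ by $G:=G_{\sigma_0}$ costs $O(\|h\|^3)$ and defines $B$. ∎

Consequently $T_\lambda$ is coercive and weakly lower semicontinuous in $L^2(\Omega)$.

For $\sigma=\sigma_0$ the equation has constant coefficients. By interior analyticity we can fix $r_0>0$ such that $\{|x|\le6r_0\}\subset\Omega$ and
$$AZ\text{ extends holomorphically to }\{z\in\mathbb C^2:|z|<6r_0\},\text{ with }|AZ|\le C\|e\|\|g\|.\tag{2.5}$$

We next use complex geometrical optics solutions in the manner of [9, 10]. In the rest of this section $\sigma=\sigma_0+h$ and $\sigma'=\sigma_0+h'$ belong to $\mathcal D$, and
$$f=h-h',\qquad\rho=\|h\|+\|h'\|,\qquad d=\|F(\sigma)-F(\sigma')\|.$$
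For $\xi\in\mathbb R^2$ choose a unit vector $\mathbf n\perp\xi$, and put
$$\kappa'=\kappa+\xi,\qquad S_\xi(\kappa)=\frac{\kappa\cdot\kappa'}{|\kappa|^2|\kappa'|^2+4i\sigma_0(\mathbf n\cdot\kappa)^2}.$$

**Lemma 2.2 (information in the data).** *On bounded subsets of $\mathcal D$,*
$$2\sigma_0\Big|\int f\Big|\le Cd+\tfrac12(\|h\|^2+\|h'\|^2).\tag{2.6}$$
*We have $\|S_\xi\hat g\|_{L^1}\le C\|g\|$ for $g\in L^2(\Omega)$. If $\rho\le c$, then for all $\xi$,*
$$|\hat f(\xi)|\le Ce^{C|\xi|}d+C\rho\|f\|,\tag{2.7}$$
$$\Big|\int fe^{i\xi\cdot x}-\frac{i}{4\pi^2}\int S_\xi(\kappa)\,\widehat{(h+h')}(\kappa)\,\overline{\hat f(\kappa')}\,d\kappa\Big|\le Ce^{C|\xi|}d+C\rho^3.\tag{2.8}$$

*Proof.* We use only $\omega=1$. The matrix $D_{jl}=\int_\Gamma e^{il\theta}(\Lambda_{\sigma,1}-\Lambda_{\sigma',1})e^{ij\theta}$ is symmetric, and $\sum|D_{jl}|^2(1+|j|)^{-2}\le Cd^2$. Hence also
$$\sum|D_{jl}|^2(1+|j|)^{-1}(1+|l|)^{-1}\le Cd^2.$$
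Let $A,Z\in H^2(\Omega)$ be solutions for $\sigma,\sigma'$ respectively. Green's formula and the trace theorem now give
$$\Big|\int fAZ\Big|\le Cd\,\|A\|_{H^2}\|Z\|_{H^2}.\tag{2.9}$$

Let $\zeta\in\mathbb C^2$ satisfy $\zeta\cdot\zeta=-i\sigma_0$. Then $|\zeta|^2=2|\operatorname{Im}\zeta|^2\ge\sigma_0$. Put $p_\zeta(\kappa)=|\kappa|^2+2\zeta\cdot\kappa$. The set $\{|p_\zeta|\le s\}$ lies in a strip of width $s/|\operatorname{Im}\zeta|$. Along each line in this strip, $\operatorname{Re}p_\zeta$ is a monic quadratic. So the set has area at most $Cs^{3/2}/|\zeta|$.

Use the $L^\infty$-norm of $\hat g$ where $|p_\zeta|\le1$, and its $L^2$-norm elsewhere. The Fourier multiplier $\mathcal G_\zeta$ with symbol $1/p_\zeta$ then satisfies
$$\|\mathcal G_\zeta g\|_{L^\infty}\le\|\hat g/p_\zeta\|_{L^1}\le C|\zeta|^{-1/2}\|g\|,\qquad g\in L^2(\Omega).$$
If $|\zeta|^{-1/2}\|h\|$ is small, the equation $r=-i\mathcal G_\zeta(h(1+r))$ has a solution with
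$$\|r\|_{L^\infty}\le C|\zeta|^{-1/2}\|h\|,\qquad\|r+i\mathcal G_\zeta h\|_{L^\infty}\le C\|h\|^2.$$
The function $A=e^{i\zeta\cdot x}(1+r)$ solves $-\Delta A+i(\sigma_0+h)A=0$ in $\mathbb R^2$. Interior regularity gives $\|A\|_{H^2(\Omega)}\le Ce^{C|\zeta|}$. Construct $Z$ in the same way from $h'$ and a vector $\zeta'$.

Taking $\zeta'=-\zeta$, with $|\zeta|$ large and fixed, in (2.9) proves (2.6).

For the other assertions let $\zeta_\pm=\xi/2\pm\tau\mathbf n$, where $\tau^2=-i\sigma_0-|\xi|^2/4$. The choice $(\zeta,\zeta')=(\zeta_+,\zeta_-)$ proves (2.7). The identity $(\kappa\cdot\kappa')^2+|\xi|^2(\mathbf n\cdot\kappa)^2=|\kappa|^2|\kappa'|^2$ shows that
$$S_\xi=\tfrac12(1/p_{\zeta_+}+1/p_{\zeta_-}).$$
This gives the bound for $S_\xi\hat g$. Averaging $\int fAZ$ over the choices $(\zeta_+,\zeta_-)$ and $(\zeta_-,\zeta_+)$ proves (2.8). ∎

Inequality (2.6) plays the role of a variational source condition. The derivation of such conditions from geometrical optics solutions goes back to [11].

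**Lemma 2.3 (sublevel sets).** *Let $\eta\ge0$ and $J(h')+\eta\le\beta$. If $T_\lambda(\sigma)\le T_\lambda(\sigma')+\eta$, then $J(h)\le C(J(h')+\eta+\beta^2)$.*

*Proof.* We have $\|h'\|\le1$ and $\beta\|\sigma\|^2\le T_\lambda(\sigma)\le C\beta$. Thus (2.6) applies, and (2.3) gives
$$J(h)\le J(h')+\eta+C\beta d+\tfrac12(J(h)+J(h')).$$
Now use $d\le J(h)^{1/2}+J(h')^{1/2}$ and Young's inequality. ∎

## 3. Uniqueness along the continuation

The next two lemmas show that $\delta_\lambda$ is the relevant scale from both sides. Note that $\beta L^2/2\le\delta_\lambda\le\beta L^4$.

**Lemma 3.1 (stability).** *In the notation of Lemma 2.2, let $\rho\le L^{-2}$. Then*
$$d^2+\beta P_\lambda(f)\ge c\,\delta_\lambda\|f\|_{-1}^2.$$

*Proof.* We have $\|f\|_{-1}\le C\|f\|_{H^{-1}(\mathbb R^2)}$. Split the Fourier integral at $|\xi|=cL$, with $c$ small, and use (2.7) for the low frequencies. This gives
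$$\|f\|_{-1}\le\beta^{-1/4}d+CL^{-1}\|f\|.$$
If the first term is the larger one, then $d^2\ge\beta^{1/2}\|f\|_{-1}^2/4$, which suffices. Otherwise $\|f\|_{-1}\le CL^{-1}\|f\|$, and the assertion follows from (2.1). ∎

**Lemma 3.2 (an unstable normal direction).** *The operator $K$ is injective. There are $v_0,v_1\in V$, independent of $\beta$, such that*
$$\langle v_0,Kh\rangle=0,\qquad\langle v_1,Kh\rangle=\sigma_0\int h\qquad\text{for all real }h\in L^2(\Omega).$$
*There is also a non-zero real $h\in C_c^\infty(\Omega)$ with*
$$\|Kh\|^2\le\beta\|h\|^2,\qquad\|h\|_1\le CL\|h\|,\qquad\langle v_0,B(h,h)\rangle\le-cL^{-2}\|h\|^2.$$

*Proof.* If $Kh=0$, then (2.4) with the solutions $e^{i\zeta_\pm\cdot x}$ gives $\hat h=0$.

Fix $\zeta$ with $\zeta\cdot\zeta=-i\sigma_0$. Put $A=e^{i\zeta\cdot x}$ and $Z=e^{-i\zeta\cdot x}$, so that $AZ=1$. Write the normal derivative of $A$ as $\partial_nA=\sum b_je_j$, with $(b_j)\in\ell^2$. Define $\Phi(v)=\sum_j b_j\int_\Gamma v_{1,j}\,\partial_nZ$ for $v=(v_{\omega,j})\in V$. By (2.4),
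$$\Phi(Kh)=-i\int h,\qquad\Phi(B(h,h))=-\int hZ\,G(hA).$$
Let $v_0$ and $v_1$ represent $\operatorname{Re}\Phi$ and $-\sigma_0\operatorname{Im}\Phi$.

Take $h=\chi_0(x)e^{-M|x|^2}\cos Mx_1$. Here $\chi_0$ is a smooth cut-off, equal to $1$ on $\{|x|\le r_0\}$ and supported in $\{|x|\le2r_0\}$.

To estimate $Kh$, split the cosine into exponentials and deform $x_1$ to $x_1\pm i\vartheta(x)$, using (2.5). We take $\vartheta\ge0$ small, smooth and supported in $\{|x|<r_0\}$, with $\vartheta(0)>0$. The real part of the exponent becomes $-M(|x|^2+\vartheta-\vartheta^2)\le-cM$. Hence $\|Kh\|\le Ce^{-cM}$. Since $\|h\|\ge cM^{-1/2}$, the first two estimates hold when $M$ is a sufficiently large multiple of $L$.

Put $g=(-\Delta+i\sigma_0-M^2)(hA)$. Then $M^2G(hA)=hA-Gg$. Both $hZ$ and $M^{-3/2}g$ are sums of two terms $ae^{\pm iMx_1}$, with compactly supported amplitudes satisfying $\|\partial_1^ka\|\le CM^{k/2}\|h\|$ for $k\le2$. Two integrations by parts give
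$$\|ae^{\pm iMx_1}\|_{-1}\le M^{-1}\|a\|+M^{-2}(\|\partial_1a\|+\|\partial_1^2a\|)\le CM^{-1}\|h\|.$$
Therefore $M^2\int hZ\,G(hA)=(1+O(M^{-1/2}))\|h\|^2$, which proves the last estimate. ∎

We call $\sigma\in\mathcal D$ *stationary* if the derivative of $T_\lambda$ at $\sigma$ is non-negative towards every point of $\mathcal D$ with finite penalty.

**Theorem 3.1 (sharp threshold).** *Assume (H1)–(H3). There are $c_1,C_1>0$ such that the following holds for all small $\beta$ and all $\lambda\in[0,1]$.*

*(i) Suppose that some $\sigma^\dagger\in\mathcal D$ satisfies*
$$\|F(\sigma^\dagger)-m\|^2+\beta P_\lambda(\sigma^\dagger-\sigma_0)\le c_1^2\delta_\lambda^2.$$
*Then $\{T_\lambda\le T_\lambda(\sigma^\dagger)+c_1^2\delta_\lambda^2\}$ contains exactly one stationary point. In particular, the global minimizer is unique whenever $\|m-F(\sigma_0)\|\le c_1\delta_\lambda$.*

*(ii) For some $m$ with $\|m-F(\sigma_0)\|\le C_1\delta_\lambda$, the functional $T_\lambda$ has at least two global minimizers.*

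*Proof.* (i) By Lemma 2.3, every $\sigma$ in the sublevel set satisfies
$$\|F(\sigma)-m\|\le C(c_1\delta_\lambda+\beta),\qquad\|\sigma-\sigma_0\|\le C\beta^{1/2}L^4.$$
Let $\sigma$ be stationary and let $\sigma+f$ be another point of this set. Expanding the squares and using Lemmas 2.1 and 3.1, we get
$$T_\lambda(\sigma+f)-T_\lambda(\sigma)\ge d^2+\beta P_\lambda(f)-C\|F(\sigma)-m\|\|f\|_{-1}^2\ge(c\delta_\lambda-Cc_1\delta_\lambda-C\beta)\|f\|_{-1}^2.$$
This is positive if $c_1$ is small. So any stationary point in the set is the unique global minimizer.

(ii) We move the data along the normal direction $v_0$ until $\sigma_0$ ceases to be optimal. The argument is modelled on the relation between curvature and uniqueness of nearest points [12].

Put $m_s=F(\sigma_0)+\beta v_1-sv_0$ and $R(h)=F(\sigma_0+h)-F(\sigma_0)$. For the data $m_s+y$, formula (2.3) and Lemma 3.2 give
$$T_\lambda(\sigma_0+h)-T_\lambda(\sigma_0)=\|R(h)\|^2+\beta P_\lambda(h)+2\langle sv_0-\beta v_1,R(h)-Kh\rangle-2\langle y,R(h)\rangle.\tag{3.1}$$
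Thus $\sigma_0$ is stationary for each $m_s$. By (i), it is the global minimizer for $m_0$.

For $y=0$ and the function $h$ of Lemma 3.2, estimate (2.1) bounds the quadratic part of (3.1) by
$$\Big(\frac{C\beta}{1-\lambda+L^{-2}}-\frac{cs}{L^2}\Big)\|h\|^2.$$
This is negative at some $s_1\le C\delta_\lambda$. Hence $\sigma_0$ is not a minimizer for $m_{s_1}$.

Choose $C_1$ so that the open ball of radius $C_1\delta_\lambda$ about $F(\sigma_0)$ contains all $m_s$ with $0\le s\le s_1$. Suppose that the minimizer is unique throughout this ball, and denote it by $\sigma_0+h(m)$. Then $h(m)$ is continuous in $L^2$, by the stability of Tikhonov regularization [13, Theorem 10.2]. Let $s_*<s_1$ be the largest $s\in[0,s_1]$ with $h(m_s)=0$.

We claim that for every $\eta>0$ there is a finite-dimensional space $Y\ne\{0\}$ in the range of $K$, with orthogonal projection $\Pi$, such that
$$\|h\|_{-1}\le C_Y\|\Pi Kh\|+\eta\|h\|.\tag{3.2}$$
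Otherwise, take increasing such spaces whose union is dense in the range. We obtain $h_k$ with $\|h_k\|_{-1}=1$, $\|h_k\|\le1/\eta$ and $\Pi_kKh_k\to0$. By compactness, a weak $L^2$-limit has $\|h\|_{-1}=1$ and $Kh=0$. This contradicts injectivity.

Suppose that $h$ is small and $\Pi R(h)=0$. Then $\|\Pi Kh\|\le C\|h\|_{-1}^2$, so (3.2) gives $\|h\|_{-1}\le2\eta\|h\|$. For $y\in Y$ and $0\le s\le s_1$, the right-hand side of (3.1) is then at least
$$\big(\beta-C(s_1+\beta)\eta^2\big)\|h\|^2.$$
Fix $\eta$ so that the bracket is positive. By continuity of $h(m)$, for $(s,y)\in[0,s_1]\times Y$ near $(s_*,0)$,
$$\Pi R(h(m_s+y))=0\quad\text{implies}\quad h(m_s+y)=0.\tag{3.3}$$

For $y\in Y$, let $\Theta_s(y)=T_\lambda(\sigma_0)-\min T_\lambda$, with data $m_s+y$. This function is jointly continuous. By (3.1) it is a maximum of affine functions of $y$. The maximizer is continuous, so $\Theta_s$ is differentiable with gradient $2\Pi R(h(m_s+y))$. If $y\ne0$, then $K^*y\ne0$, so $\sigma_0$ is not stationary and $\Theta_s(y)>0$. Finally, $\Theta_{s_*}(0)=0$.

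Fix a small closed ball about $0$ in $Y$. For $s>s_*$ close to $s_*$, the values of $\Theta_s$ on its boundary exceed $\Theta_s(0)$. Hence $\Theta_s$ has a critical point $y$ inside the ball. By (3.3), $h(m_s+y)=0$. Then $\Theta_s(y)=0$, so $y=0$ and $h(m_s)=0$. This contradicts the choice of $s_*$. ∎

**Corollary 3.1.** *Let the body be homogeneous and let the noise level be $\delta$. The uniqueness assumption of [1, Theorem 2.1] holds for all data if $\delta\le c\beta L^2$, and fails for some data if $\delta\ge C\beta L^2$. In the range*
$$C\beta L^2\le\delta\le c\beta L^4$$
*the original functional $T_1$ has a unique global minimizer for all data, whereas the relaxed functional $T_0$ has several for some data.*

## 4. Local minima for exact data

### 4.1. The phantom

Fix $0<\epsilon\le1/8$ and put
$$\ell=\beta^{\epsilon/6},\qquad t=\beta^{1/2}\ell^{-9/2},\qquad N=c_0\log(1/\ell).$$
Thus $\beta=t^2\ell^9$ and $t\le\ell^{19}$. We choose $c_0$ so small that the factors $CNe^{CN}$ arising from Lemma 2.2 are at most $\ell^{-1/8}$. The symbol $o(\cdot)$ refers to $\beta\to0$ with $\epsilon$ fixed, uniformly in all other variables.

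Let $\gamma(y)=\pi^{-1/2}e^{-|y|^2/2}$. Direct calculation gives
$$\|\nabla\gamma\|^2=1,\quad\|\Delta\gamma\|^2=\||y|\nabla\gamma\|^2=2,\quad\|\nabla\Delta\gamma\|^2=6,\quad\nabla\Delta\gamma=(|y|^2-4)\nabla\gamma.\tag{4.1}$$
Let $\chi$ be a smooth cut-off, supported in the unit disc and equal to $1$ near $0$. For $j\in\mathbb Z^2$ put
$$z_j=2\pi j/N,\qquad\psi_j(x)=c_\beta\,\chi(N(x-z_j))\,\gamma((x-z_j)/\ell),$$
where $c_\beta>0$ is chosen so that $\|\nabla\psi_j\|=1$. The supports are disjoint. All errors due to $\chi$ and $c_\beta$ are smaller than any power of $\ell$.

The inclusions are indexed by a set $I$, which is either $\{j:|z_j|\le r_0\}$ or $\{0\}$. In both cases $n=|I|\le CN^2$. For signs $s\in\{-1,1\}^I$, extended by zero outside $I$, put
$$h_s=-t\Delta\sum_{j\in I}s_j\psi_j,\qquad\psi^\dagger=\sum_{j\in I}\psi_j,\qquad h^\dagger=-t\Delta\psi^\dagger,\qquad\sigma^\dagger=\sigma_0+h^\dagger.$$
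Each inclusion of the phantom $\sigma^\dagger$ is a conducting spot with a resistive halo. The sign $s_j=-1$ reverses its contrast. By (4.1),
$$\|h_s\|^2=\|h^\dagger\|^2=(2+o(1))nt^2\ell^{-2},\quad\|h_s\|_1^2=(6+o(1))nt^2\ell^{-4},\quad\|h_s\|_{-1}^2\le nt^2.\tag{4.2}$$
In particular $\|h^\dagger\|\le\beta^{1/2-\epsilon}$, and one inclusion has norm of order $t/\ell$. Also $\|h_s\|_{L^\infty}\to0$. Throughout this section the data are exact or nearly so:
$$\|m-F(\sigma^\dagger)\|\le\beta.\tag{4.3}$$

**Lemma 4.1 (reversing the contrast).** *For each $s$ there is $g_s$ with $\int g_s=0$ and $\|g_s\|_{C^1}\le t\ell^2L^C$ such that $\tilde\sigma_s=\sigma_0+h_s+g_s\in\mathcal D$ and*
$$\|F(\tilde\sigma_s)-m\|\le t^2\ell^4L^C.$$

*Proof.* Let $M=\lceil2L\rceil$. On polynomials of degree at most $M$, use the scalar product with weight $(r_0^2-|x|^2)_+^4$. Let $q$ represent evaluation at $0$, and put $k=(r_0^2-|x|^2)_+^4q$. By Markov's inequality, the $C^3$-norm of such a polynomial on the disc is at most $M^C$ times its weighted $L^2$-norm. Hence $\|k\|_{C^3}\le M^C$.

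Put
$$g_s=k*(h^\dagger-h_s)=-t\,\Delta k*\sum_{j\in I}(1-s_j)\psi_j.$$
Since $\|\psi_j\|_{L^1}\le C\ell^2$, it has the stated size and mean. The function $\sigma^\dagger-\tilde\sigma_s$ is supported in $\{|x|\le3r_0\}$ and is orthogonal to polynomials of degree at most $M$. Taylor expansion in (2.5) gives $\|K(\sigma^\dagger-\tilde\sigma_s)\|\le C2^{-M}\le\beta$.

The quadratic terms of $F(\tilde\sigma_s)$ and $F(\sigma^\dagger)$ differ by
$$t^2\sum_{i\ne j}(s_is_j-1)B(\Delta\psi_i,\Delta\psi_j)+2B(h_s,g_s)+B(g_s,g_s),$$
where $i,j\in I$. In the integrals defining $B$, move the Laplacians from the $\psi_j$ to the other factors. Distinct supports are at least $1/N$ apart, and there the derivatives of the kernel of $G$ up to order four are $O(N^4)$. Thus $\|B(\Delta\psi_i,\Delta\psi_j)\|\le CN^4\ell^4$. Interior regularity similarly gives $\|B(\Delta\psi_j,g_s)\|\le C\ell^2\|g_s\|_{C^1}$.

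The cubic remainders are $O(N^3t^3\ell^{-3})=O(t^2\ell^5)$. Adding the estimates proves the lemma. ∎

### 4.2. A spectral gap

Gaussians are the optimizers of the second-order uncertainty principle [14]. Its stability is governed by a known spectral gap [15]. We need a periodic version of this gap. Put
$$\mu(x)=2N^{-2}(2-\cos Nx_1-\cos Nx_2),\qquad Q(\psi)=\ell^2\|\Delta\psi\|^2+\ell^{-2}\int\mu|\nabla\psi|^2,$$
with integrals over $\mathbb R^2$. Since $\mu(x)=|x-z_j|^2+O(N^2|x-z_j|^4)$, we have $E:=Q(\psi_j)=4+O(N^2\ell^2)$. For real $\psi\in H^2(\mathbb R^2)$ write
$$a_j=\int\nabla\psi\cdot\nabla\psi_j,\qquad\psi^\perp=\psi-\sum_{j\in\mathbb Z^2}a_j\psi_j,\qquad X=Q(\psi^\perp),\qquad|a|^2=\sum a_j^2.$$

**Lemma 4.2 (gap and Hardy inequality).** *We have*
$$X\ge4.8\,\|\nabla\psi^\perp\|^2,\qquad Q(\psi)-E\|\nabla\psi\|^2\ge X/10-CN^4\ell^4|a|^2,\tag{4.4}$$
$$\int_{|\kappa|\ge N}|\hat\psi|^2\le C\int\mu|\nabla\psi|^2.\tag{4.5}$$

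*Proof.* A curl-free field on $\mathbb R^2$ has the form $\hat{\mathbf v}=g\,\kappa/|\kappa|$. Up to the Plancherel factor, the form $\|\nabla\mathbf v\|^2+\||y|\mathbf v\|^2$ equals
$$\int|\nabla g|^2+(|\kappa|^{-2}+|\kappa|^2)|g|^2.$$
In the angular mode $k$ this is a radial oscillator, with eigenvalues $2+2\sqrt{k^2+1}+4l$, $l=0,1,\dots$. The lowest eigenvalue $4$ is simple and belongs to $\nabla\gamma$. The next is $2+2\sqrt2>4.8$.

Write $\|\Delta\psi^\perp\|^2=\|\nabla^2\psi^\perp\|^2$, and divide the plane into the period squares centred at the $z_j$. We claim that the first inequality in (4.4) holds on each square. Suppose it fails along a sequence $\beta\to0$. Rescale by $\ell$ and normalize the gradients in $L^2$. The squares exhaust the plane. The rescaled potentials converge locally uniformly to $|y|^2$, and are at least $c|y|^2$ on the squares. By Rellich's theorem and this bound on the tails, a subsequence converges in $L^2$ to a curl-free field of norm $1$. The limit is orthogonal to $\nabla\gamma$ and has energy at most $4.8$, a contradiction.

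The form $Q-E\|\nabla\cdot\|^2$ vanishes on $\sum a_j\psi_j$. Its cross term with $\psi^\perp$ is $2\sum a_j\int\mathbf y_j\cdot\nabla\psi^\perp$, where
$$\mathbf y_j=-\ell^2\nabla\Delta\psi_j+(\ell^{-2}\mu-E)\nabla\psi_j.$$
These fields have disjoint supports, and $\|\mathbf y_j\|\le CN^2\ell^2$ by (4.1). Young's inequality gives the second part of (4.4).

Finally, let $\mathbf v=\nabla\psi$ and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Then
$$\int\mu|\mathbf v|^2=(2\pi N)^{-2}\sum_{k=1}^2\int|\hat{\mathbf v}(\kappa+N\mathbf e_k)-\hat{\mathbf v}(\kappa)|^2d\kappa.$$
Keep only the component orthogonal to $\kappa+N\mathbf e_k$. The sum of the two integrands is then at least $N^2|\kappa|^2(|\kappa|+N)^{-2}|\hat\psi(\kappa)|^2$. This proves (4.5). ∎

### 4.3. The data determine the energy density

Let $\lambda\in[0,1]$, and let $\sigma=\sigma_0+h\in\mathcal D$ satisfy
$$T_\lambda(\sigma)\le T_\lambda(\sigma^\dagger)+8\beta t^2\ell^{-4}.\tag{4.6}$$
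We use the notation $f,d,\rho$ of Section 2, with $h'=h^\dagger$, and put $\bar d=d/t^2$. Lemma 2.3 and (4.2) give
$$\bar d\le CN\ell^{5/2},\qquad\rho\le CNt\ell^{-2},\qquad\vartheta:=\ell^{-1/8}\bar d+\ell^5=o(\ell^2).\tag{4.7}$$
Let $f_0$ be the part of $f$ with frequencies $|\kappa|\le4N$. Define $\phi\in H^2(\mathbb R^2)$ by $-t\Delta\phi=f-f_0$, and put $\psi=\psi^\dagger+\phi$. Then
$$h=-t\Delta\psi+f_0,\qquad\hat\psi=\hat\psi^\dagger\ \text{ on }\{|\kappa|\le4N\}.\tag{4.8}$$
From now on $a$, $\psi^\perp$ and $X$ refer to this $\psi$. We write $[\psi]^2=\int_{|\kappa|\ge N}|\kappa|^{-2}|\hat\psi|^2$.

**Lemma 4.3 (energy density).** *Under (4.3) and (4.6),*
$$\mathcal E:=\sup_{|\xi|\le2N}\Big|\int e^{i\xi\cdot x}\big(|\nabla\psi|^2-|\nabla\psi^\dagger|^2\big)\Big|\le C\big(\vartheta+[\psi]^2+[\psi^\dagger]^2\big).\tag{4.9}$$
*Furthermore, $\|f_0\|\le t\ell^5$, $|a|^2\le\|\nabla\psi\|^2\le2n$, and*
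$$\big|\|h\|^2-t^2\|\Delta\psi\|^2\big|\le Ct^2\vartheta,\qquad\|h\|_{-1}^2\le Cnt^2,\qquad\Big|\int h\Big|\le Ct^2,\tag{4.10}$$
$$\mathcal E\le C\big(\ell^{-1/8}\bar d+N^{-2}\ell^2X+N^3\ell^4\big).\tag{4.11}$$

*Proof.* By (2.7), both $\|f_0\|$ and $\sup|\hat f_0|$ are at most $\ell^{-1/8}d+CN\rho^2$. This quantity is at most $t\ell^5$, and its product with $\rho$ is at most $t^2\vartheta$. The first estimate in (4.10) follows.

In the second integral of (2.8), replace $f$ by $f-f_0$. The bound for $S_\xi$ in Lemma 2.2 shows that the error is $O(\rho\sup|\hat f_0|)$. The remaining integral has $|\kappa'|>4N$ and $|\kappa|>2N$, so $|S_\xi|\le1$ there. Now replace $h+h^\dagger$ by $-t\Delta(\psi+\psi^\dagger)$, at a cost $O(\rho\|f_0\|)$. We obtain
$$t^{-2}\int fe^{i\xi\cdot x}-\frac{i}{4\pi^2}\int\frac{\kappa\cdot\kappa'}{1+ib}\,\widehat{(\psi+\psi^\dagger)}(\kappa)\,\overline{\hat\phi(\kappa')}\,d\kappa=O(\vartheta).\tag{4.12}$$
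Here $b=4\sigma_0(\mathbf n\cdot\kappa)^2/(|\kappa|^2|\kappa'|^2)$. Since $\mathbf n\cdot\kappa=\mathbf n\cdot\kappa'$, we have $0\le b\le4\sigma_0/(|\kappa||\kappa'|)$.

Write (4.12) for $-\xi$, with the same $\mathbf n$. Conjugate it, substitute $\kappa\mapsto-\kappa$, and subtract it from (4.12). Since $f,\psi,\phi$ are real, the first term cancels, and $(1+ib)^{-1}$ is replaced by $2(1+b^2)^{-1}$. With $b=0$ the integral, divided by $4\pi^2$, is exactly the one in (4.9). The bound $|\kappa\cdot\kappa'|b^2\le C/(|\kappa||\kappa'|)$ and the Cauchy–Schwarz inequality prove (4.9).

Take $\xi=0$ and use $[\psi]^2\le CN^{-4}\|\nabla\psi\|^2$. This gives $\|\nabla\psi\|^2\le2n$, and then (4.8) bounds $\|h\|_{-1}$. Adding the two equations at $\xi=0$, instead of subtracting them, gives $|\int f|\le Ct^2(\vartheta+nN^{-2})$. Since $\int h^\dagger=0$, this completes (4.10).

By (4.5), $[\psi^\perp]^2\le CN^{-2}\ell^2X$. The transform of $\sum a_j\psi_j$ is $\hat\psi_0(\kappa)\sum a_je^{-i\kappa\cdot z_j}$. The last sum is $N$-periodic with mean square $|a|^2$, and $|\hat\psi_0|\le C\ell^2(1+\ell|\kappa|)^{-1}$. Summation over the periods gives
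$$\Big[\sum a_j\psi_j\Big]^2\le C|a|^2\ell^4\log(1/\ell)\le CN^3\ell^4.$$
The same bound holds for $\psi^\dagger$, and (4.11) follows. ∎

To localize the energy we use the Fejér weights
$$w_j(x)=\Big(\frac{\sin y_1}{y_1}\,\frac{\sin y_2}{y_2}\Big)^2,\qquad y=N(x-z_j)/2.$$
They satisfy $0\le w_j\le1$, $w_j(z_l)=\delta_{jl}$ and $|\nabla w_j|\le CN$. Each is an average of the functions $e^{i\xi\cdot(x-z_j)}$ over a probability density on $[-N,N]^2$. Consequently, for $j\in I$,
$$\int w_j\Big|\nabla\sum_l a_l\psi_l\Big|^2=a_j^2+O(N^3\ell),\qquad\int w_j|\nabla\psi|^2=1+O(N^3\ell+\mathcal E).\tag{4.13}$$

### 4.4. Local minimizers with prescribed contrasts

**Theorem 4.1 (spurious minima).** *Assume (H1)–(H3) and (4.3). Let $I=\{j:|z_j|\le r_0\}$, so that $n\ge c\epsilon^2L^2$, and let $\beta$ be small.*

*(i) For every $0\le\lambda\le1-\beta^{\epsilon/6}$ and every $s\in\{-1,1\}^I$, the functional $T_\lambda$ has a local minimizer $\sigma_s$ with*
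$$\|\sigma_s-\sigma_0-h_s\|=o(t/\ell).$$
*These $2^n$ minimizers are distinct.*

*(ii) Every global minimizer $\sigma$ of $T_0$ satisfies $\|\sigma-\sigma^\dagger\|=o(t/\ell)$. Hence $T_0$ has at least $2^n-1$ local minimizers that are not global.*

*Proof.* Put $\mathcal U=\beta t^2\ell^{-2}/(1-\lambda)$. Suppose that
$$T_\lambda(\sigma)\le T_\lambda(\sigma^\dagger)+\eta\,\mathcal U,\qquad0\le\eta\le\ell^{1/2}.\tag{4.14}$$
Since $1-\lambda\ge\ell$, condition (4.6) holds.

*Step 1: an estimate for $X$.* The function $\ell^{-2}\mu-E$ is a trigonometric polynomial with five frequencies, all of modulus at most $N$. Its coefficients are $O((N\ell)^{-2})$. Since $Q(\psi^\dagger)=E\|\nabla\psi^\dagger\|^2$, estimates (4.4) and (4.11) give
$$\ell^2\big(\|\Delta\psi\|^2-\|\Delta\psi^\dagger\|^2\big)\ge\frac X{10}-CN^6\ell^4-\frac{C\mathcal E}{N^2\ell^2}\ge\frac X{20}-C\ell^{-17/8}\bar d-CN\ell^2.$$
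By (4.3), the fidelity term at $\sigma$ minus that at $\sigma^\dagger$ is at least $d^2/2-2\beta^2$. Insert these bounds into (4.14), using (2.2), (2.3) and (4.10). We get
$$\eta\ge\frac{1-\lambda}{2}\ell^{-7}\bar d^{\,2}-C\ell^{-17/8}\bar d+\frac X{20}-CN\ell^2-C\frac{\lambda}{1-\lambda}N^2\ell^2.$$
The sum of the two terms containing $\bar d$ is at least $-C\ell^{11/4}/(1-\lambda)$. Hence
$$X\le C\Big(\eta+N\ell^2+\frac{\lambda}{1-\lambda}N^2\ell^2\Big)\le C\ell^{1/2}.\tag{4.15}$$

*Step 2: the sublevel set.* Now $\mathcal E=o(\ell^2)$ and $\|\nabla\psi^\perp\|\le C\ell^{1/4}$. By (4.13) and the triangle inequality in $L^2(w_j\,dx)$, we have $|a_j|=1+O(\ell^{1/4})$ for $j\in I$. Also $|a|^2\le n+\mathcal E$. Taking $s_j=\operatorname{sign}a_j$ on $I$, we find $|a-s|^2\le Cn\ell^{1/4}$. By (4.8),
$$\|h-h_s\|\le Ct\ell^{-1}\big(|a-s|+X^{1/2}\big)+\|f_0\|=o(t/\ell).\tag{4.16}$$

*Step 3: existence.* By Lemma 4.1, (2.2) and (4.2),
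$$T_\lambda(\tilde\sigma_s)-T_\lambda(\sigma^\dagger)\le\ell L^C\,\mathcal U<\ell^{1/2}\,\mathcal U.$$
The closed $L^2$-balls of radius $t/\ell$ about the points $\sigma_0+h_s$ are disjoint, by (4.1). Minimize $T_\lambda$ over the intersection of one such ball with $\mathcal D$. The ball contains $\tilde\sigma_s$, so the minimizer satisfies (4.14) with $\eta=\ell^{1/2}$. By (4.16) it is within $o(t/\ell)$ of a centre, necessarily that of its own ball. It is therefore a local minimizer on $\mathcal D$. This proves (i).

*Step 4: the global minimizers.* Let $\lambda=0$ and $\eta\le\ell^2$. Then (4.15) gives $X\le CN\ell^2$. Let $\mathbf 1_I$ be the indicator of $I$. On the period square $[N,2N]\times[0,N]$, formula (4.8) gives
$$\widehat{\psi^\perp}(\kappa)=\hat\psi_0(\kappa)\sum_j(\mathbf 1_I-a)_j\,e^{-i\kappa\cdot z_j},$$
and $|\hat\psi_0|\ge c\ell^2$ there. Parseval's identity and (4.5) yield
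$$cN^2\ell^4|a-\mathbf 1_I|^2\le C\ell^2X\le CN\ell^4.$$
Thus $|a-\mathbf 1_I|^2\le C/N$, and all signs in (4.16) are positive. This proves (ii). ∎

**Remark 4.1 (the exponent $1/2$).** For $\lambda=0$, all these minimizers lie in the set
$$\{T_0\le T_0(\sigma^\dagger)+\beta\|\sigma^\dagger-\sigma_0\|^2\}.$$
For exact data of any phantom with $\|\sigma^\dagger-\sigma_0\|\le c\beta^{1/2}L^2$, this set contains only one stationary point, by Theorem 3.1(i). So $\beta^{1/2-\epsilon}$ cannot be replaced by $\beta^{1/2}$.

**Remark 4.2 (two-valued phantoms and finitely many excitations).** Let $\sigma_{\min}\le\sigma_2<\sigma_0<\sigma_1$. Then $\sigma^\dagger$ is a weak limit of conductivities taking only the values $\sigma_1$ and $\sigma_2$. By Lemma 2.1, the exact data of a sufficiently fine two-valued mixture satisfy (4.3). Moreover, truncating the sequence $(e_j)$ changes $T_0$ by a uniformly small amount, and Steps 3 and 4 leave a positive margin. For fixed $\beta$, the $2^n-1$ spurious minima thus occur in the first stage of the topology-to-shape method of [1], with exact two-valued data and sufficiently many excitations.

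### 4.5. Persistence up to $\lambda=1$

Put
$$H_\lambda=\frac{2\beta t^2\ell^{-2}}{1-\lambda+\lambda\ell^2/3},\qquad\mathcal S_\lambda=\big\{\sigma\in\mathcal D:T_\lambda(\sigma)\le\beta\|\sigma_0\|^2+\tfrac54H_\lambda\big\}.$$
We measure the contrast at the origin by $\Xi(\sigma)=t^{-1}\int(\sigma-\sigma_0)\psi_0$, so that $\Xi(\sigma^\dagger)=1$.

**Theorem 4.2 (the wells do not merge).** *Assume (H1)–(H3) and (4.3), with $I=\{0\}$ and $\beta$ small. There is a constant $c_2>0$ such that, for every $\lambda\in[0,1]$:*

*(i) $|\Xi|>c_2$ on $\mathcal S_\lambda$, and $\mathcal S_\lambda$ contains local minimizers $\sigma_\pm$ of $T_\lambda$ with $\pm\Xi(\sigma_\pm)>c_2$;*

*(ii) for an open dense set of data in the ball (4.3), one of $\sigma_\pm$ is not a global minimizer.*

*In particular, the contrast cannot change sign along a continuous path $(\lambda,\sigma)$ with $\sigma\in\mathcal S_\lambda$.*

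*Proof.* (i) Suppose that $\sigma=\sigma_0+h\in\mathcal S_\lambda$ and $|\Xi(\sigma)|\le c_2$. We have $H_\lambda\le6\beta t^2\ell^{-4}$ and $T_\lambda(\sigma^\dagger)\ge\beta\|\sigma_0\|^2$, so (4.6) holds.

Put $\mathcal M=\int\mu|\nabla\psi|^2$. The corresponding value for $\psi^\dagger$ is $\mathcal M^\dagger=(2+o(1))\ell^2$. By (4.5) and (4.9),
$$|\mathcal M-\mathcal M^\dagger|\le CN^{-2}\mathcal E,\qquad\mathcal E\le o(\ell^2)+CN^{-2}(\mathcal M+\mathcal M^\dagger).$$
Thus $\mathcal M=(2+o(1))\ell^2$, $\mathcal E=o(\ell^2)$ and $\|\nabla\psi\|^2=1+o(1)$.

Since $1-w_0\ge c$ for $|x|\ge1/N$, estimate (4.13) gives $\int_{|x|\ge1/N}|\nabla\psi|^2=o(1)$. Together with (4.8), this has two consequences. First, $|a|\le c_2+o(1)$, because $a_0=\Xi(\sigma)+o(1)$. Second, $\|h\|_{-1}\le(1+o(1))t$, as one sees by extending test functions from $H^1(\Omega)$ to $H^1(\mathbb R^2)$.

By (4.4),
$$Q(\psi)^{1/2}\ge\sqrt{4.8(1-c_2^2)}-2c_2-o(1).$$
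So $Q(\psi)\ge4.78$ if $c_2$ is small. Subtracting $\ell^{-2}\mathcal M$ and using (4.10), we find $\|h\|^2\ge(2.78-o(1))t^2\ell^{-2}$. By (2.1),
$$\beta P_\lambda(h)\ge\Big(\frac{2.78^2}{6}-o(1)\Big)H_\lambda>1.28\,H_\lambda.$$
The linear term in (2.3) is $O(\beta t^2)=o(H_\lambda)$. This contradicts $\sigma\in\mathcal S_\lambda$.

On the other hand, Lemma 4.1, (2.1) and (4.2) give
$$T_\lambda(\tilde\sigma_{\pm1})\le\beta\|\sigma_0\|^2+(1+o(1))H_\lambda,\qquad\Xi(\tilde\sigma_{\pm1})=\pm1+o(1).$$
Let $\sigma_\pm$ minimize $T_\lambda$ over $\{\sigma\in\mathcal D:\pm\Xi(\sigma)\ge0\}$. These points lie in $\mathcal S_\lambda$. Hence $\pm\Xi(\sigma_\pm)>c_2$, and they are local minimizers.

(ii) The two minimal values are continuous in $m$, and become concave after subtracting $\|m\|^2$. Suppose that they agree on a non-empty open set. A continuous concave function on a separable Hilbert space is Gâteaux differentiable on a dense set (Mazur's theorem). At such a point the derivative of the common value equals both $2(m-F(\sigma_+))$ and $2(m-F(\sigma_-))$. Thus $F(\sigma_+)=F(\sigma_-)$.

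Apply (2.7) to $f=\sigma_+-\sigma_-$, with $d=0$ and $\rho\le CNt\ell^{-2}$. Splitting the frequencies at $\rho^{-1/2}$ gives $\|f\|_{-1}\le C\rho^{3/2}=o(t)$. But $\int f\psi_0\ge2c_2t$ and $\|\psi_0\|_1\le2$, a contradiction. ∎

## 5. Conclusions

For MIT with a homogeneous body and the $L^2$-to-$H^1$ continuation, the uniqueness assumption of [1] holds up to a noise level of order $\beta\log^2(1/\beta)$, and in general no further. The restriction comes from the relaxed end of the path. The original functional tolerates noise of order $\beta\log^4(1/\beta)$.

Exact and informative data do not remove the difficulty. The relaxed functional can have more local minimizers than any power of $1/\beta$, although its global minimizers recover the phantom. For one inclusion, increasing $\lambda$ never joins the two wells. A global convergence theorem for this continuation must therefore restrict the phantom, the parameters or the initial guess.

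Our phantoms have low contrast and depend on $\beta$. We have not shown that the particular initial guess of [1] leads to a spurious minimum, nor that the path of global minimizers jumps. For $\lambda>0$ our results concern the $H^1$-penalty, and the corresponding threshold for the $BV$-penalty remains open.
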